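# Telling Counterfactual Explanations from Adversarial Examples: A Sharp Noise Threshold for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a linear model, the closest counterfactual explanation and the DeepFool adversarial example are the same point. We ask how much noise it takes to make them statistically the same on a neural network. We answer this for Gaussian features and for every one-hidden-layer ReLU network of width $n$ whose weights satisfy norm and restricted isometry conditions. The two outputs are at distance of order $n^{-1/4}$. A decision maker who sees only the output, with noise of size $\tau$ on each feature, can identify the method if $\tau\ll n^{-1/3}$, and no test can do so if $\tau\gg n^{-1/3}$. The method thus remains identifiable under noise that is polynomially longer than the whole perturbation. We also find the threshold when the decision maker holds a record of the original input, for every accuracy of that record.

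## 1 Introduction

A rejected loan applicant may come back with slightly different features and a favorable score. The applicant may have followed a counterfactual explanation [2], or may have attacked the model with a method such as DeepFool [4]. Pawelczyk et al. [1] compared these procedures. They bounded the distance between the outputs for linear approximations of the score, showed when it vanishes, and found it to be small on neural networks. They closed by asking how a decision maker could tell the two apart.

A distance bound cannot settle this. The decision maker sees one point, so what matters is the distribution of each method's output, and nearby random points can have very different distributions. Moreover, people carry out recommendations imprecisely, and an attacker can add noise on purpose. We therefore ask: *how much noise erases the difference between a counterfactual explanation and an adversarial example?*

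**Present Work.** We answer this for wide ReLU networks with one hidden layer. Let $n$ be the width, $\tau$ the noise on each submitted feature, and $\rho\in[0,\infty]$ the noise on the decision maker's record of the original input. Put

$$r=\max\{\min(\rho,\tau),\,n^{-1/2}\}. \tag{1}$$

We prove three results.

1. The two outputs are at distance of order exactly $n^{-1/4}$, while each perturbation has length of order one (Theorem 1).
2. If $nr\tau^2\to0$, an explicit test identifies the method with error tending to zero (Theorem 2).
3. If $nr\tau^2\to\infty$, no test does asymptotically better than guessing (Theorem 3).

Without a record, the threshold is $\tau=n^{-1/3}$. When the input dimension is proportional to $n$, such noise has length of order $n^{1/6}$. The weights in these results are deterministic, and the counterfactual is the global optimum of its nonconvex problem.

## 2 Related Work

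**Adversarial examples.** Wide random networks are nearly linear around a typical input, so one gradient step changes their decision [5, 6, 7]. Lower bounds on the distance to their boundary appear in [8]. These are first-order results, and to first order our two methods agree. That DeepFool can miss the nearest boundary point is known, and has motivated better attacks [9, 10]. Roth et al. [11] test attacked inputs against clean ones, and Thaker et al. [12] identify which $\ell_p$ norm an attack used under a subspace model. In our problem both hypotheses are perturbations for the same norm, and the angle between them tends to zero.

**Counterfactual explanations.** We use the formulation of Wachter et al. [2]. Gaussian noise as a model of imprecisely implemented recourse comes from [13], which studies its effect on validity.

**Connections between the two.** Conceptual distinctions are drawn in [14, 15], and [16] gives an empirical protocol for separating visual counterfactuals from adversarial edits. The closest work is [1]. We know of no earlier sharp threshold for telling the outputs apart. Our impossibility proof combines a Brascamp–Lieb inequality [17] with the idea of controlling data-dependent selection by relative entropy, as in Russo and Zou [18].

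## 3 Preliminaries

**Notation.** Let $\sigma(z)=\max(z,0)$. The classifier accepts $x\in\mathbb R^d$ if $f(x)\ge0$, where

$$f(x)=a_0+\sum_{i=1}^n a_i\,\sigma(\langle w_i,x\rangle),\qquad \|w_i\|=1 .$$

Let $W$ have rows $w_1,\dots,w_n$, and put $a=(a_1,\dots,a_n)$ and $G=WW^\top$. The population is $\gamma=N(0,I_d)$. Its mean gradient is $\ell=\frac12W^\top a$, and we write $w_0=\ell/\|\ell\|$ and $g=W\ell$. We consider any sequence of networks with $n\to\infty$ such that, for a constant $B\ge1$:

- **(A1)** $\|W\|_{\rm op}\le B$, $\ \|a\|_\infty\le B/\sqrt n$, $\ \|\ell\|\ge1/B$ and $|\mathbb E_\gamma f|\le B$.
- **(A2)** The Gram matrix of any family of at most $n^{3/4}$ of the vectors $w_0,\dots,w_n$ is within $o(1)$ of the identity in operator norm, uniformly over families.

Standard random matrix bounds give both conditions with high probability when the rows are independent and uniform on the sphere, $n=O(d)$, $a_i=\pm n^{-1/2}$ independently of $W$, and $a_0$ centers the score.

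A rejected individual is $X\sim\mu:=\gamma(\,\cdot\mid f<0)$. The symbols $O_P$ and $o_P$ refer to the randomness of $X$ and of the noise. We put

$$z=WX,\qquad y=W\nabla f(X),\qquad t=-f(X)/\|\nabla f(X)\|^2 .$$

### 3.1 Counterfactual explanation methods

The main example of $x_{\rm CE}$ is a point of $\{f\ge0\}$ nearest to $X$. More generally, $x_{\rm CE}$ may be any measurable function of $X$ that is a nearest point of its own superlevel set $\{f\ge f(x_{\rm CE})\}$ and satisfies $f(x_{\rm CE})=O_P(n^{-1/2})$. This covers global minimizers of the score counterfactual (SCFE) objective $f(x)^2+\lambda\|x-X\|^2$ with $0<\lambda=O(n^{-1/2})$; see Appendix B.

### 3.2 Adversarial example generation methods

DeepFool iterates $x\leftarrow x-f(x)\nabla f(x)/\|\nabla f(x)\|^2$ from $X$. We let $x_{\rm DF}$ be the result of one or more steps, or their limit. As in [1], there is no overshoot.

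The Carlini–Wagner (C&W) attack [3] minimizes $c_{\rm CW}\max(0,-2f(x))+\|x-X\|^2$. When $c_{\rm CW}\to\infty$, its global minimizer is a nearest boundary point with high probability (Appendix B). Our results therefore place exactly solved C&W on the same side as SCFE.

### 3.3 The decision maker

The decision maker knows the network and the noise levels, and observes

$$Z=X+\rho\,\xi_0\quad\text{(the record)},\qquad U=x+\tau\,\xi\quad\text{(the submission)}.$$

Here $x$ is $x_{\rm CE}$ or $x_{\rm DF}$, and $\xi_0,\xi$ are independent standard Gaussian vectors. The value $\rho=\infty$ means that there is no record.

Let $\mathrm{TV}_n$ be the total variation distance between the two laws of $(Z,U)$. The smallest possible sum of the two error probabilities of a test is $1-\mathrm{TV}_n$. Increasing $\rho$ or $\tau$ cannot increase $\mathrm{TV}_n$, because the decision maker can add noise.

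## 4 Theoretical Analysis

### 4.1 SCFE and DeepFool

We first show that the two methods differ only through neurons that start close to their kinks.

**Lemma 1** (Structure of the two perturbations). *We have*

$$x_{\rm DF}=X+t\nabla f(X)+O_P(n^{-1/2}),\qquad x_{\rm CE}=X+t\nabla f(X)+W^\top v+O_P(n^{-1/2}),$$

*with errors in Euclidean norm, where $v\in\mathbb R^n$ is supported on a set $S=S(X)$ and*

$$\|v\|_\infty=O_P(n^{-1/2}),\qquad |S|=O_P(\sqrt n),\qquad \sum_{i\in S}|z_i|=O_P(1). \tag{2}$$

*Proof sketch.* DeepFool follows the gradient at its starting point, and the counterfactual follows a gradient at its end point. The vector $v$ records the neurons that switch in between. See Appendix B. ∎

The correction $v$ has a systematic bias. To describe it, define

$$\mathcal I=\{i:|g_i|\le B^3/\sqrt n\},\qquad \Gamma=\frac1{\sqrt{2\pi}}\sum_{i\in\mathcal I}a_ig_i .$$

We have $\sum_{i=1}^n a_ig_i=2\|\ell\|^2$, and the indices outside $\mathcal I$ contribute at most $\|g\|^2/B^2\le\|\ell\|^2$. So $\Gamma$ is bounded above and away from zero. Both $t$ and $1/t$ are $O_P(1)$ (Appendix A).

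**Lemma 2** (Bias of the correction). $\sum_{i\in\mathcal I}v_i=t^2\Gamma+o_P(1)$.

*Proof sketch.* First-order optimality determines $v_i$ when $a_i<0$. When $a_i>0$ it can leave several candidates, and an exchange argument selects one. We then average over neurons. See Appendix C. ∎

**Theorem 1** (Distance between SCFE and DeepFool). *Both $n^{1/4}\|x_{\rm CE}-x_{\rm DF}\|$ and its reciprocal are $O_P(1)$.*

*Proof.* By (A2) and (2), $\|W^\top v\|=(1+o_P(1))\|v\|=O_P(n^{-1/4})$. Conversely, $\|v\|\ge|S|^{-1/2}\sum_{\mathcal I}v_i$, which has order at least $n^{-1/4}$ by Lemma 2. The errors in Lemma 1 are of smaller order. ∎

In particular, the matching criterion of [1], $\|x_{\rm CE}-x_{\rm DF}\|/\sqrt d<\theta$, is met with probability tending to one for every fixed $\theta>0$.

### 4.2 Distinguishing the methods

For a bandwidth $h$, let $\phi(u)=2^{3/2}u\,e^{-u^2/(2h^2)}$ and

$$T_1=\sum_{i\in\mathcal I}\phi(\langle w_i,U\rangle),\qquad T_2=\sum_{i\in\mathcal I}\phi'(\langle w_i,Z\rangle)\,\langle w_i,U-Z\rangle .$$

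The statistic $T_1$ weighs barely active neurons against barely inactive ones. It needs one forward pass and no record.

**Theorem 2** (Below the threshold). *If $nr\tau^2\to0$, then $\mathrm{TV}_n\to1$. More precisely:*

1. *If $\tau=h$ and $n^{-1/3}/\log n\le h=o(n^{-1/3})$, then $T_1=o_P(1)$ for $x_{\rm CE}$, and $T_1=-t^2\Gamma+o_P(1)$ for $x_{\rm DF}$.*
2. *If $\rho=h\le\tau$, $\sqrt n\,h\to\infty$ and $nh\tau^2\to0$, then $T_2=t^2\Gamma+o_P(1)$ for $x_{\rm CE}$, and $T_2=o_P(1)$ for $x_{\rm DF}$.*

*Proof sketch.* Expand $T_1$ along the DeepFool step. The zeroth-order term has variance $O(nh^3)$, the first-order term is negligible, and the second-order term is $-t^2\Gamma+o_P(1)$. By Lemma 2, the correction $v$ cancels this last term. The statistic $T_2$ measures the correction directly. See Appendix D. ∎

### 4.3 Limits of every test

**Theorem 3** (Above the threshold). *If $nr\tau^2\to\infty$, then $\mathrm{TV}_n\to0$.*

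*Proof sketch.* Interpolate between the two outputs and split the noise into two halves. One half smooths the test. The smoothed test can exploit $v$ only through its conditional mean given the record and the partly noised output.

If $p_i$ is the corresponding conditional probability that $i\in S$, the advantage of the test is at most of order $(\mathbb E\sum_i p_i^2/(n\tau^2))^{1/2}$. A change of measure gives $\mathbb E\sum_ip_i^2=O(1/r)$. See Appendix E. ∎

The only property of the counterfactual that this proof uses is Lemma 1. It needs neither uniqueness nor stability of the optimum, and it applies to any other method whose correction satisfies (2).

## 5 Illustration

We report no experiments. Theorems 2 and 3 give the following critical noise levels.

| Noise on the record | Critical noise on the submission |
|---|---|
| $\rho\le n^{-1/2}$, including an exact record | $n^{-1/4}$ |
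| $n^{-1/2}\le\rho\le n^{-1/3}$ | $(n\rho)^{-1/2}$ |
| $\rho\ge n^{-1/3}$, including no record | $n^{-1/3}$ |

To see informally where the exponent $1/3$ comes from, take orthonormal rows and $a_i=\pm n^{-1/2}$, and put $\varepsilon=t/\sqrt n$. DeepFool maps $z_i$ to $z_i+ta_i\mathbf 1\{z_i>0\}$. This empties the interval $(0,\varepsilon)$ if $a_i>0$, and covers $(-\varepsilon,0)$ twice if $a_i<0$. Both defects lower the sum of the preactivations near zero.

To leading order, the counterfactual empties $(-\varepsilon/2,\varepsilon/2)$ if $a_i>0$, and collapses an interval onto $0$ if $a_i<0$. These defects are symmetric and leave the sum unchanged.

Summed over neurons, the difference has order $n\varepsilon^2=t^2$. A window of width $\tau$ holds about $n\tau$ preactivations of size $\tau$, so their sum fluctuates by $\sqrt{n\tau^3}$.

## 6 Conclusion

On wide ReLU networks, the closest counterfactual and the DeepFool output converge to each other, as the linear analysis of [1] suggests. Their distributions nevertheless separate, and the quantity $nr\tau^2$ decides whether a decision maker can see this.

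Our results are asymptotic. They assume Gaussian features and one hidden layer without hidden biases, and they leave two questions open. *What is the limiting error when $nr\tau^2$ tends to a constant? Do the same exponents hold for deeper networks?*

## Appendix Summary

Appendix A collects Gaussian estimates. Appendices B and C prove Lemmas 1 and 2, and Appendices D and E prove Theorems 2 and 3.

Expectations in Appendices A–D are under $X\sim\gamma$. We show below that $\mu\le C\gamma$, so bounds in probability pass to $\mu$. Statements about $t$, $v$ and $S$ are under $\mu$.

When a variable is $O_P(1)$, we may restrict to the event that it is at most a large constant $R$. Constants in $\lesssim$ may depend on $B$ and $R$, and $c$ denotes a small positive constant.

## A Gaussian Estimates

### A.1 Standard inequalities

Let $Y_1,\dots,Y_n$ be jointly Gaussian vectors whose covariance matrix is at most $b$ times its block diagonal. For nonnegative $F_i$, [17, Theorem 1] states that

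$$\mathbb E\prod_iF_i(Y_i)\le\prod_i\big(\mathbb EF_i(Y_i)^b\big)^{1/b}. \tag{3}$$

Apply this to $e^{\varepsilon F_i}$ for bounded $F_i$ and expand to second order in $\varepsilon$. By approximation we get, for all square-integrable $F_i$,

$$\operatorname{Var}\sum_iF_i(Y_i)\le b\sum_i\operatorname{Var}F_i(Y_i). \tag{4}$$

If $|F_i|\le M_i$, then (3) and Hoeffding's lemma show that the centered sum is subgaussian with variance proxy $b\sum_iM_i^2$.

We use these facts with $b=2B^2$ for $Y_i=\langle w_i,X\rangle$, and for pairs $(\langle w_i,X\rangle,\langle w_i,X'\rangle)$ where $X'$ is an independent or correlated copy of $X$. They also hold conditionally on one $Y_j$. Indeed, conditioning decreases the covariance, and it multiplies the $i$-th diagonal block by $1-G_{ij}^2$, which is at least $1/2$ for large $n$ by (A2).

For Lipschitz functions $F$ and Lipschitz vector fields $V$, we also use the Poincaré and divergence inequalities [19]:

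$$\operatorname{Var}F\le\mathbb E\|\nabla F\|^2,\qquad \mathbb E(\operatorname{div}V-\langle X,V\rangle)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_{\rm F}^2. \tag{5}$$

### A.2 Consequences for the network

**The vector $y$.** Put $A=\frac12(G-I)\operatorname{diag}(a)$, $\zeta=A\operatorname{sgn}(z)$ and $q=g+\zeta$. Then $\|A\|_{\rm op}\lesssim n^{-1/2}$ and

$$y_i=q_i+\tfrac12a_i\operatorname{sgn}z_i .$$

For $j\ne i$ we have $|\mathbb E[\operatorname{sgn}z_j\mid z_i]|\lesssim|G_{ij}z_i|$. Since $\sum_jG_{ij}^2\lesssim1$, it follows that $|\mathbb E[\zeta_i\mid z_i]|\lesssim n^{-1/2}|z_i|$. The subgaussian bound, with and without conditioning, gives for each fixed $k$

$$\mathbb E[|\zeta_i|^k\mid z_i]\lesssim n^{-k/2}(1+|z_i|)^k,\qquad \|\zeta\|_\infty=O_P\big(\sqrt{\log n/n}\big). \tag{6}$$

In particular, with high probability, $|y_i|,|q_i|\le n^{-1/2}\log n$ for all $i\in\mathcal I$.

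**The step size.** The score $f$ is $B^2$-Lipschitz. By (4), $\mathbb E\langle w_0,\nabla f(X)-\ell\rangle^2\lesssim1/n$, so $\|\nabla f(X)\|\ge1/(2B)$ with high probability.

The Poincaré inequality in the direction $w_0$ then gives $f(X)=\langle\ell,X\rangle+f_\perp+o_P(1)$. Here $f_\perp$ is the conditional mean of $f(X)$ given the component of $X$ orthogonal to $w_0$. It is bounded in $L^2$ and independent of $\langle\ell,X\rangle$. Hence $\gamma(f<0)\gtrsim1$, and $t$ and $1/t$ are $O_P(1)$.

**Random displacements.** Let $\tilde X$ be a copy of $X$ with correlation $\sqrt{1-\kappa^2}$. Each neuron has different signs at $X$ and $\tilde X$ with probability $O(\kappa)$. The Hermite expansion gives $\mathbb E(f(X)-f(\tilde X))^2\le2\kappa^2\,\mathbb E\|\nabla f\|^2$. Thus

$$\mathbb E(f(X)-f(\tilde X))^2+\mathbb E\|\nabla f(X)-\nabla f(\tilde X)\|^2\lesssim\kappa. \tag{7}$$

**Bounded displacements.** Call $\sum_ia_is_iw_i$ a *gradient at $x$* if $s_i\in\partial\sigma(\langle w_i,x\rangle)$ for all $i$. Let $N(u)=\#\{i:|z_i|\le u\}$, so that $\mathbb EN(u)\le nu$. Uniformly over $\|\delta\|\le R$,

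$$\#\{i:|z_i|\le|(W\delta)_i|+n^{-1/2}\}\le N(2n^{-1/3})+n^{2/3}\|W\delta\|^2=O_P(n^{2/3}). \tag{8}$$

Only these neurons can switch between $X$ and $X+\delta$. Therefore

$$\text{all gradients within distance }R\text{ of }X\text{ are within }O_P(n^{-1/6})\text{ of }\nabla f(X). \tag{9}$$

## B Proof of Lemma 1

By (9), $f$ increases at rate $\gtrsim1$ in the direction $\nabla f(X)$ throughout any fixed ball around $X$, with high probability. So the distance from $X$ to the boundary and $\|x_{\rm CE}-X\|$ are both $O_P(1)$.

**The penalized methods.** We first check the claims of Section 3. A minimizer of the SCFE or C&W objective is no farther from $X$ than the boundary, so its score is at most zero. It is nearest in its superlevel set, since a closer point of that set would have a smaller objective.

If its score is negative, moving along $\nabla f(X)$ raises the score at rate $\gtrsim1$ and changes the squared distance at rate $O_P(1)$. For SCFE this forces $|f|=O_P(\lambda)$. For C&W it contradicts minimality when $c_{\rm CW}$ is large.

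**Neurons within reach of a gradient step.** Let $S_0=\{i:|z_i|\le2R|y_i|\}$ and $m_i=|g_i|+n^{-1/2}$. For $k=0,1$, Markov's inequality and (6) give

$$\mathbb E\big[|y_i|^k\mathbf 1\{i\in S_0\}\mid z_i\big]\lesssim(1+|z_i|)^3\,m_i^k\min(1,m_i^2/z_i^2).$$

The expectation of the right side is $O(m_i^{k+1})$. Since $\sum_im_i^2\lesssim1$,

$$|S_0|=O_P(\sqrt n),\qquad\sum_{i\in S_0}|y_i|=O_P(1). \tag{10}$$

We also have, for every $\delta$,

$$|f(X+\delta)-f(X)-\langle\nabla f(X),\delta\rangle|\le\frac B{\sqrt n}\sum_i|(W\delta)_i|\,\mathbf 1\{|z_i|\le|(W\delta)_i|\}. \tag{11}$$

**DeepFool.** By (10) and (11), the score after the first step is $O_P(n^{-1/2})$. By (9), each later step has length $O(|f|)$ and at least halves $|f|$. The later steps therefore have total length $O_P(n^{-1/2})$.

**The counterfactual.** Put $\delta=x_{\rm CE}-X$. The Lagrange multiplier rule for Lipschitz functions [20, Theorem 6.1.1] gives $\lambda_0,\lambda_1\ge0$, not both zero, such that $\lambda_0\delta$ is $\lambda_1$ times a gradient at $x_{\rm CE}$. By (9), no such gradient vanishes, so $\lambda_0>0$. Hence, for some $0\le t'=O_P(1)$ and $s_i\in\partial\sigma(\langle w_i,x_{\rm CE}\rangle)$,

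$$\delta=t'\sum_ia_is_iw_i=t'\nabla f(X)+W^\top v,\qquad v_i=t'a_i(s_i-\mathbf 1\{z_i>0\}). \tag{12}$$

The vector $v$ is supported on $S=\{i:|z_i|\le|(W\delta)_i|\}$, and $W\delta=t'y+Gv$. Restrict to $t'\le R$. For $i\in S\setminus S_0$ we then have

$$t'|y_i|\le|z_i|/2\le|(Gv)_i|. \tag{13}$$

So for any constant $K$,

$$|S|\le|S_0|+N(K/\sqrt n)+4n\|Gv\|^2/K^2 .$$

Since $n\|Gv\|^2\lesssim|S|$, the last term is at most $|S|/2$ for large $K$. Thus $|S|=O_P(\sqrt n)$ and $\|v\|=O_P(n^{-1/4})$.

Cauchy–Schwarz now gives $\sum_S|(Gv)_i|=O_P(1)$. By (10) and (13), also $\sum_St'|y_i|=O_P(1)$. Therefore $\sum_S|z_i|\le\sum_S|(W\delta)_i|=O_P(1)$, which proves (2).

Finally, (11) gives

$$f(x_{\rm CE})-f(X)=t'\|\nabla f(X)\|^2+\langle y,v\rangle+O_P(n^{-1/2}),$$

and $|\langle y,v\rangle|\lesssim n^{-1/2}\sum_St'|y_i|$. Hence $t'=t+O_P(n^{-1/2})$. ∎

## C Proof of Lemma 2

We keep the notation of (12) and put $z'=Wx_{\rm CE}$.

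### C.1 Neurons with positive output weight

**Lemma 3.** *With high probability, every $j$ with $a_j>0$ satisfies $|z'_j|\ge(\frac12-o(1))\,t'a_j$.*

*Proof.* We may assume that $t'$ and $\|\delta\|$ lie in $[1/R,R]$. Let $J=\{j\}\cup\{k:|z_k'|\le n^{-1/2}\}$. By (8), $|J|=O_P(n^{2/3})$. Applying (A2) to $J\cup\{0\}$ gives $\|g_J\|=o(1)$, so by (6)

$$\|(W\delta)_J\|\le t'\|g_J\|+t'\sqrt{|J|}\,\|y-g\|_\infty+\|Gv\|=o_P(1).$$

Thus the vectors $(w_k)_{k\in J}$ and $\delta/\|\delta\|$ have Gram matrix $I+o_P(1)$, uniformly in $j$. The dual basis contains a vector $\eta$ with $\langle w_j,\eta\rangle=1$ and $\|\eta-w_j\|=o_P(1)$ that is orthogonal to $\delta$ and to $w_k$ for $k\in J\setminus\{j\}$.

For $k\notin J$ we have $|z_k'|>n^{-1/2}$ and $\langle w_k,\eta\rangle=o_P(1)$ uniformly. So no such neuron switches when we move by $\alpha\eta$ with $|\alpha|\le t'a_j$. By (12) and $\langle\delta,\eta\rangle=0$,

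$$\Delta(\alpha):=f(x_{\rm CE}+\alpha\eta)-f(x_{\rm CE})=a_j\big[\sigma(z_j'+\alpha)-\sigma(z_j')-s_j\alpha\big].$$

This gain is nonnegative and $O(1/n)$.

By (9), every nearby gradient equals $\delta/t'+o_P(1)$. We can therefore retreat by $\varepsilon\delta$, with $\varepsilon=(1-o(1))\,t'\Delta(\alpha)/\|\delta\|^2$, and keep the score at least $f(x_{\rm CE})$. Minimality gives $(1-\varepsilon)^2\|\delta\|^2+\alpha^2\|\eta\|^2\ge\|\delta\|^2$, that is,

$$\Delta(\alpha)\le(1+o(1))\,\alpha^2/(2t').$$

If $z_j'=0$, then $\Delta(\alpha)+\Delta(-\alpha)=a_j|\alpha|$, which contradicts this bound for small $\alpha$. So $z_j'\ne0$. Taking $\alpha=-t'a_j\operatorname{sgn}z_j'$ gives $\Delta(\alpha)\ge a_j(t'a_j-|z_j'|)$, and the claim follows. ∎

### C.2 Averaging over neurons

Set $\kappa=n^{-1/20}$ and write $X=\sqrt{1-\kappa^2}\,\tilde X+\kappa X'$ with $\tilde X,X'$ independent and standard. A tilde marks a quantity computed at $\tilde X$. By (7), $\tilde t=t+O_P(\sqrt\kappa)$.

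Let $\pi_i$ be the conditional density of $z_i$ at $0$ given $\tilde X$. It is an even function of $\tilde z_i$, bounded by $1/\kappa$, with Lipschitz constant at most $\kappa^{-2}$. Its mean is $(2\pi)^{-1/2}$.

**Lemma 4.**

*(a)* $\mathbb E[(q_i-\tilde q_i)^2\mid z_i]\lesssim\kappa(1+z_i^2)/n$.

*(b) Let $n^{-1/2}\le\omega\le n^{-1/4}$. Let $F_i$ be functions determined by $\tilde X$ that, with high probability, are all supported in $[-\omega,\omega]$ and bounded by $(\log n)^4/(n\omega)$. Then*

$$\sum_iF_i(z_i)=\sum_i\pi_i\int F_i+o_P(1).$$

*(c)* $\sum_{i\in\mathcal I}\pi_ia_i\tilde q_i=\Gamma+o_P(1)$.

*Proof.* (a) Condition on $(z_i,\tilde z_i)$. For $j\ne i$, the conditional means of $\operatorname{sgn}z_j$ and $\operatorname{sgn}\tilde z_j$ are the same $O(|G_{ij}|)$-Lipschitz function of $z_i$ and of $\tilde z_i$. So the conditional mean of $\zeta_i-\tilde\zeta_i$ is $O(n^{-1/2}|z_i-\tilde z_i|)$. By (4), its conditional variance is at most a constant times

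$$\sum_jA_{ij}^2\,\mathbb P(\operatorname{sgn}z_j\ne\operatorname{sgn}\tilde z_j\mid z_i,\tilde z_i).$$

Now average over $\tilde z_i$ given $z_i$. These probabilities become $O(\kappa)$, because $z_j$ has bounded density given $z_i$. Also $\mathbb E[(z_i-\tilde z_i)^2\mid z_i]\lesssim\kappa^2(1+z_i^2)$.

(b) Condition on $\tilde X$. On $[-\omega,\omega]$, the density of $z_i$ is within $\omega/\kappa^2$ of $\pi_i$. The total bias is thus $O(\omega\kappa^{-2}\log^4n)$. By (4), the variance is $O(\log^8n/(n\omega\kappa))$. Both tend to zero.

(c) The sum $\sum_{\mathcal I}\pi_ia_ig_i$ has mean $\Gamma$ and, by (4), variance $O(1/(n\kappa^2))$.

In the remaining sum $\sum_{\mathcal I}\pi_ia_i\tilde\zeta_i$, replace $\operatorname{sgn}u$ by $n^{1/4}u$ clipped to $[-1,1]$. This changes $\tilde\zeta$ by $O_P(n^{-1/8})$ in norm, and the sum by $O_P(n^{-1/8}/\kappa)=o_P(1)$. The new sum is an odd function of $\tilde X$ with Lipschitz constant $O(n^{-1/2}\kappa^{-2}+n^{-1/4}\kappa^{-1})=o(1)$. By (5) it is $o_P(1)$. ∎

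### C.3 Completing the proof

Neurons with $a_j=0$ contribute nothing, and we omit them. Put $e=(G-I)v$ and $u_j=z_j+t'q_j+e_j$. By (12),

$$z_j'=u_j+t'a_j(s_j-\tfrac12).$$

If $a_j<0$, this identity and $s_j\in\partial\sigma(z'_j)$ show that $s_j$ is $\frac12+u_j/(t'|a_j|)$ clipped to $[0,1]$. If $a_j>0$, Lemma 3 gives $s_j=\mathbf 1\{u_j>0\}$ unless $|u_j|=o(n^{-1/2})$.

Define $H_j(u)=\mathbf 1\{u>0\}$ for $a_j>0$. For $a_j<0$, let $H_j(u)$ be $\frac12+u/(\tilde t|a_j|)$ clipped to $[0,1]$; note that $\tilde t>0$ with high probability. Fix $\varepsilon>0$. We claim that all but $o_P(\sqrt n)$ indices $j\in\mathcal I$ satisfy

$$H_j(z_j+\tilde t\tilde q_j-\varepsilon/\sqrt n)\le s_j\le H_j(z_j+\tilde t\tilde q_j+\varepsilon/\sqrt n). \tag{14}$$

Let $\omega=n^{-1/2}\log^2n$. If $|z_j|>\omega$ and $j\notin S$, all three terms equal $\mathbf 1\{z_j>0\}$. By (2), only $O_P(1/\omega)=o_P(\sqrt n)$ indices in $S$ have $|z_j|>\omega$.

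On $J=\{j\in\mathcal I:|z_j|\le\omega\}$ there are three errors to control. For every fixed $\varepsilon'>0$:

- Applying (A2) to $J\cup S$ gives $\|e_J\|=o_P(n^{-1/4})$. So only $o_P(\sqrt n)$ indices have $|e_j|>\varepsilon'/\sqrt n$.
- By Lemma 4(a), only $O_P(n\omega\kappa)=o_P(\sqrt n)$ indices have $|q_j-\tilde q_j|>\varepsilon'/\sqrt n$.
- Uniformly in $j\in\mathcal I$, we have $|t'-\tilde t|(|\tilde q_j|+|a_j|)=o_P(n^{-1/2})$.

This proves (14). Up to $o_P(1)$, the sum $\sum_{\mathcal I}v_j/t'$ therefore lies between $\sum_{\mathcal I}F_j^-(z_j)$ and $\sum_{\mathcal I}F_j^+(z_j)$, where

$$F_j^\pm(u)=a_j\Big[H_j\big(u+\tilde t\tilde q_j\pm\varepsilon\operatorname{sgn}(a_j)/\sqrt n\big)-\mathbf 1\{u>0\}\Big].$$

Since $H_j-\frac12$ is odd almost everywhere, $\int F_j^\pm=\tilde ta_j\tilde q_j\pm\varepsilon|a_j|/\sqrt n$. By Lemma 4(b) and (c), the two sums equal

$$t\Gamma\pm\varepsilon\sum_{\mathcal I}\pi_j|a_j|/\sqrt n+o_P(1).$$

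The coefficient of $\varepsilon$ has bounded mean. Letting $\varepsilon\to0$ proves the lemma. ∎

## D Proof of Theorem 2

For $\nu\sim N(0,1)$, put $\psi(u)=\mathbb E\phi(u+h\nu)=u\,e^{-u^2/(4h^2)}$. Then $\psi$ is odd, $\psi'(0)=1$, and $|\psi^{(k)}(u)|\lesssim h^{1-k}e^{-cu^2/h^2}$ for $k\le3$. We will repeatedly use $\sum_ie^{-cz_i^2/h^2}=O_P(nh)$. In this appendix, sums over $i$ run over $\mathcal I$.

### D.1 Three sums

**Lemma 5.** *If $\sqrt n\,h\to\infty$ and $nh^3\to0$, then*

*(a)* $\sum_i\psi'(z_i)y_i=o_P(1)$;

*(b)* $\sum_i\psi'(z_i)(Gv)_i=t^2\Gamma+o_P(1)$;

*(c)* $\sum_i\psi''(z_i)y_i^2=-2\Gamma+o_P(1)$.

*Proof.* (a) We have $\mathbb E\psi'(z_i)=\mathbb E[z_i\psi(z_i)]=O(h^3)$. So $\sum_i\psi'(z_i)(g_i+\frac12a_i\operatorname{sgn}z_i)$ has mean $O(\sqrt n\,h^3)$ and, by (4), variance $O(h)$. It remains to treat $\sum_i\psi'(z_i)\zeta_i$.

Let $\epsilon=n^{-5/6}$, let $\chi(u)$ be $u/\epsilon$ clipped to $[-1,1]$, and put $\hat\zeta=A\chi(z)$. Then $\|\hat\zeta\|\lesssim1$ and $\mathbb E\|\zeta-\hat\zeta\|^2\lesssim\epsilon$. By Cauchy–Schwarz, replacing $\zeta$ by $\hat\zeta$ changes the sum by $O_P(\sqrt{nh\epsilon})=o_P(1)$.

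The vector field $V=\sum_i\psi(z_i)\hat\zeta_iw_i$ satisfies

$$\operatorname{div}V=\sum_i\psi'(z_i)\hat\zeta_i+\sum_i\sum_{j\ne i}A_{ij}G_{ij}\,\psi(z_i)\chi'(z_j).$$

Each pair $(z_i,z_j)$ has bounded density, so the double sum has expected absolute value $O(\sqrt n\,h^2)=o(1)$. Also $\|V\|\lesssim h$, and $\langle X,V\rangle=\sum_iz_i\psi(z_i)\hat\zeta_i=O_P(\sqrt{nh^5})$. Finally, the subgaussian bound gives $\mathbb E\hat\zeta_i^4\lesssim n^{-2}$, so

$$\mathbb E\|\nabla V\|_{\rm F}^2\lesssim\sum_i\mathbb E[\psi'(z_i)^2\hat\zeta_i^2]+\sum_i\sum_{j\ne i}A_{ij}^2\,\mathbb E[\psi(z_i)^2\chi'(z_j)^2]\lesssim\sqrt h+\frac{h^3}\epsilon\to0 .$$

By (5), $\operatorname{div}V=o_P(1)$, which proves (a).

(b) The sum equals

$$\sum_i\psi'(z_i)v_i+\sum_{j\in S}\beta_jv_j,\qquad\text{where }\ \beta_j=\sum_{i\ne j}G_{ij}\psi'(z_i).$$

Since $|\psi'(z_i)-1|\lesssim|z_i|/h$, the first term is $\sum_iv_i+O_P(n^{-1/2}/h)$ by (2). Lemma 2 evaluates it.

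For the second term, integration by parts gives $|\mathbb E[\psi'(z_i)\mid z_j]|\lesssim h^2$ when $i\ne j$. With (4), this yields $\mathbb E[\beta_j^2\mid z_j]\lesssim nh^4+h\lesssim h$. By Cauchy–Schwarz and (2),

$$\Big(\sum_{j\in S}|\beta_j|\Big)^2\le\sum_{j\in S}\big(|z_j|+n^{-1/2}\big)\cdot\sum_{j=1}^n\frac{\beta_j^2}{|z_j|+n^{-1/2}}=O_P(nh\log n).$$

So the second term is $O_P(\sqrt{h\log n})=o_P(1)$.

(c) By Lemma 4(a), (6) and $\int|\psi''|\lesssim1$, replacing $q_i$ by $\tilde q_i$ in $y_i$ changes the sum by $O_P(\sqrt\kappa\log n)$. The terms with $|z_i|>\omega:=h\log n$ are negligible. Apply Lemma 4(b) to

$$F_i(u)=\psi''(u)\,\big(\tilde q_i+\tfrac12a_i\operatorname{sgn}u\big)^2\,\mathbf 1\{|u|\le\omega\}.$$

As $\psi''$ is odd, $\int F_i=-2a_i\tilde q_i(1-\psi'(\omega))$, and $\psi'(\omega)\to0$. Lemma 4(c) finishes the proof. ∎

### D.2 The two statistics

Shifting $N(0,\tau^2I)$ by a vector of length $L$ changes it by at most $L/\tau$ in total variation. In both parts of the theorem, $\sqrt n\,\tau\to\infty$. By Lemma 1 we may therefore take the DeepFool and counterfactual perturbations to be exactly

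$$\delta_0=t\nabla f(X),\qquad\delta_1=\delta_0+W^\top v .$$

**Part 1.** For $i\in\mathcal I$, the shifts $ty_i$ are uniformly $O_P(n^{-1/2}\log n)=o_P(h)$. The function $u\mapsto(\mathbb E\phi(u+h\nu)^2)^{1/2}$ is $O(1)$-Lipschitz and is $O(he^{-cu^2/h^2})$. By (4), under either hypothesis,

$$\operatorname{Var}(T_1\mid X)=O_P(nh^3)+O(\|v\|^2)=o_P(1).$$

It suffices to compute the conditional means. For $\delta_0$, Taylor's formula gives

$$\sum_i\psi(z_i+ty_i)=\sum_i\psi(z_i)+t\sum_i\psi'(z_i)y_i+\frac{t^2}2\sum_i\psi''(z_i)y_i^2+O_P\Big(\frac{\log^3n}{h\sqrt n}\Big).$$

The first sum on the right is centered with variance $O(nh^3)$. By Lemma 5(a) and (c), the total is $-t^2\Gamma+o_P(1)$.

Passing to $\delta_1$ adds

$$\sum_i\psi'(z_i+ty_i)(Gv)_i+O(\|v\|^2/h).$$

The remainder is $o_P(1)$. By Cauchy–Schwarz, replacing $z_i+ty_i$ by $z_i$ costs $O_P(h^{-1/2}n^{-1/4}\log n)=o_P(1)$. By Lemma 5(b), the added amount is $t^2\Gamma+o_P(1)$, so the new total is $o_P(1)$.

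**Part 2.** Here $U-Z=\delta+\tau\xi-h\xi_0$ with $\delta\in\{\delta_0,\delta_1\}$, and $nh^3\le nh\tau^2\to0$. By (4) and $h\le\tau$,

$$\operatorname{Var}(T_2\mid X)\lesssim\sum_ie^{-cz_i^2/h^2}\big((W\delta)_i^2+\tau^2\big)=O_P\big(h\log^2n+n^{-1/2}+nh\tau^2\big)=o_P(1).$$

Gaussian integration by parts gives

$$\mathbb E[T_2\mid X]=\sum_i\psi'(z_i)(W\delta)_i-h^2\sum_i\psi''(z_i).$$

The last term is centered with variance $O(nh^3)$. Lemma 5(a) and (b) give the two stated values.

### D.3 The general case

Suppose that $nr\tau^2\to0$. Passing to subsequences, we may assume that $nr\tau^2$ tends to zero while $n\tau^3$ either tends to zero or stays bounded away from zero.

In the first case, add noise to $U$ to reach the level $h=\max(\tau,n^{-1/3}/\log n)$, and use Part 1.

In the second case $r=o(\tau)$, so $\rho\le r$. Choose $h\le\tau$ with $h/r\to\infty$ and $nh\tau^2\to0$. Add noise to $Z$ to reach the level $h$, and use Part 2.

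In each case, compare the absolute value of the statistic with a fixed $\varepsilon>0$. The sum of the error probabilities is at most $\mu(t^2\Gamma\le2\varepsilon)+o(1)$. Since $1/t=O_P(1)$, letting $\varepsilon\to0$ gives $\mathrm{TV}_n\to1$. ∎

## E Proof of Theorem 3

**Reductions.** If $r=n^{-1/2}$, then $n^{1/4}\tau\to\infty$. By Lemma 1, the two laws are then asymptotically equal even when $X$ is revealed.

Otherwise $r=\min(\rho,\tau)$. Lowering $\rho$ to $\min(r,1)$ only helps the decision maker. So we may assume

$$n^{-1/2}\le\rho\le\min(\tau,1),\qquad n\rho\tau^2\to\infty .$$

In particular $\sqrt n\,\tau\to\infty$, and the $O_P(n^{-1/2})$ errors of Lemma 1 can be dropped.

Fix $\varepsilon>0$. Choose $R$ so that, for large $n$, the following hold with $\mu$-probability at least $1-\varepsilon$:

$$t\le R,\quad\|\nabla f(X)\|\ge1/R,\quad\|v\|_\infty\le R/\sqrt n,\quad|S|\le R\sqrt n,\quad\sum_{i\in S}|z_i|\le R .$$

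Off this event, redefine $v=0$ and $S=\emptyset$. Define the clipped DeepFool step

$$D(x)=\min\Big\{R,\ \frac{\max(-f(x),0)}{\max(\|\nabla f(x)\|^2,R^{-2})}\Big\}\,\nabla f(x).$$

At a cost of $2\varepsilon+o(1)$ in total variation, we may take the two outputs to be $X+D(X)$ and $X+D(X)+W^\top v$.

**Step 1: splitting the noise.** Write $\xi=(\xi_1+\xi_2)/\sqrt2$ with $\xi_1,\xi_2$ independent and standard. For $\theta\in[0,1]$, put

$$U_\theta=X+D(X)+\theta W^\top v+\tau\xi_1/\sqrt2 .$$

Given a test $\Theta$ with values in $[0,1]$, let $F(Z,u)=\mathbb E_{\xi_2}\Theta(Z,u+\tau\xi_2/\sqrt2)$. Then $\|\nabla_uF\|\le1/\tau$, and the advantage of the test is $\mathbb EF(Z,U_1)-\mathbb EF(Z,U_0)$.

Fix $\theta$, and let

$$p_i=\mathbb P(i\in S\mid Z,U_\theta),\qquad Q=\mathbb E\sum_{i=1}^np_i^2 .$$

Since $|\mathbb E[v_i\mid Z,U_\theta]|\le Rp_i/\sqrt n$,

$$\Big|\frac d{d\theta}\mathbb EF(Z,U_\theta)\Big|=\Big|\mathbb E\big\langle\nabla_uF(Z,U_\theta),\,W^\top\mathbb E[v\mid Z,U_\theta]\big\rangle\Big|\le\frac{BR\sqrt Q}{\tau\sqrt n}. \tag{15}$$

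We will show that $Q\lesssim1/\rho$, uniformly in $\theta$.

**Step 2: removing the set $S$.** Put $c_0=e^{-b}/4$, with $b=2B^2$, and

$$H=\sum_ip_i\,\mathbf 1\{|z_i|\le c_0\rho\,p_i\}.$$

By the definition of $p_i$, we have $Q=\mathbb E\sum_{i\in S}p_i$. Every index that is not counted in $H$ has $p_i<|z_i|/(c_0\rho)$. Hence

$$Q\le\mathbb EH+\frac R{c_0\rho}. \tag{16}$$

**Step 3: a reference law.** Let $P$ be the law of $(X,Z,U_\theta)$. Let $P^\circ$ be the law of $(X,Z,U)$ when

$$X\sim\gamma,\qquad Z=X+\rho\xi_0,\qquad U=X+D(\bar Z)+\tau\xi_1/\sqrt2,\qquad\bar Z=Z/\sqrt{1+\rho^2}.$$

Because $\nabla f$ is bounded, $D$ is a Lipschitz function of $(f,\nabla f)$. So (7) and $\mu\le C\gamma$ give $\mathbb E\|D(X)-D(\bar Z)\|^2\lesssim\rho$. Also $\|W^\top v\|^2\lesssim n^{-1/2}\le\rho$. By the chain rule for relative entropy and $\rho\le\min(\tau,1)$,

$$\mathrm{KL}(P\,\|\,P^\circ)=\log\frac1{\gamma(f<0)}+\frac{\mathbb E\|D(X)+\theta W^\top v-D(\bar Z)\|^2}{\tau^2}\lesssim1+\frac\rho{\tau^2}\lesssim\frac1\rho. \tag{17}$$

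**Step 4: the change of measure.** Regard each $p_i$ as a fixed measurable function of $(Z,U)$ with values in $[0,1]$.

Under $P^\circ$, the pair $(Z,U)$ is equivalent to two independent Gaussian measurements of $X$. Given this pair, $X$ is Gaussian with covariance $(1+\rho^{-2}+2\tau^{-2})^{-1}I$, a multiple of the identity that is at least $\rho^2I/4$. Therefore

$$P^\circ\big(|z_i|\le c_0\rho\,p_i\mid Z,U\big)\le2c_0p_i .$$

Apply (3) conditionally, and use $e^{bp}-1\le be^bp$ for $p\in[0,1]$:

$$\log\mathbb E^\circ[e^H\mid Z,U]\le\frac1b\sum_i(e^{bp_i}-1)\,2c_0p_i\le\frac12\sum_ip_i^2 .$$

So $M=H-\frac12\sum_ip_i^2$ satisfies $\mathbb E^\circ e^M\le1$. The Donsker–Varadhan inequality, $\mathbb EM\le\mathrm{KL}(P\,\|\,P^\circ)+\log\mathbb E^\circ e^M$, gives

$$\mathbb EH\le Q/2+\mathrm{KL}(P\,\|\,P^\circ).$$

Together with (16) and (17), this yields $Q\lesssim1/\rho$. Integrating (15) over $\theta$, we obtain

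$$\mathrm{TV}_n\le\frac{C(B,R)}{\sqrt{n\rho\tau^2}}+2\varepsilon+o(1).$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎
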